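\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rem}{Remark}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the bias and variance expansions\\
for local polynomial regression with functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $n$ independent random curves with mean $m$ be recorded on a common grid of
$N$ points generated by a density $f$. Benhenni and Degras obtained second-order
expansions for the bias and variance of the local polynomial estimators of $m$
and its derivatives, allowing the covariance function to have a kink along the
diagonal. We give a short proof of their theorem by applying the exact moment
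identities of the smoothing weights before making any approximation. The proof
needs no first-order expansion of an inverse matrix, no error estimate for a
double Riemann sum, and no parity analysis of moment matrices. It also yields the
variance expansion under weaker conditions on the bandwidth and on $f$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A local polynomial smoother is a weighted sum of the observations that makes no
error on polynomials up to the degree fitted. This property and a bound on the
weights are the textbook route to rates of convergence; see \cite[Chapter~1]{t09}.
Second-order expansions with explicit constants are usually derived differently,
by expanding each matrix in the least squares formula and multiplying out.

For independent errors, bias and variance expansions are given in
\cite{fg96,fghh96,rw94}. Their bias terms do not involve the dependence structure
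of the errors. The variance does, and \cite{owy01} surveys the effect of
correlation on it.

With functional data, the error is a stochastic process of which several
independent copies are observed. Hart and Wehrly \cite{hw86} expanded the variance
of the Gasser--M\"uller estimator for stationary processes, and Benhenni and
Rachdi \cite{br07} treated nonstationary ones. Benhenni and Degras
\cite[Theorem~1]{bd11} then covered local polynomials of every degree, derivatives
of every order and nonuniform designs. (Their work was published in revised form
as \cite{bd14}; our numbering and comparisons refer to \cite{bd11} only.) More
recently, Berger, Hermann and Holzmann \cite{bhh23} and Berger and Holzmann
\cite{bh25} worked directly with polynomial reproduction and bounds on the
weights. Their papers are the closest to this one in method, but they concern
sup-norm rates and central limit theorems rather than second-order constants.

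Here we show that arguing with the weights gives the whole of
\cite[Theorem~1]{bd11}, constants included. The simplification has two sources.
First, in the bias, we subtract from the leading Taylor monomial its limiting
least squares fit. The remainder contributes a term that already carries a factor
$h$, the bandwidth, so only the limit of the inverse design matrix is needed.
Second, in the variance, we expand the covariance and leave the weights as they
are. The constant term is then summed exactly. The other terms again carry a factor
$h$, so only the limit of the weights is needed, and this limit does not depend on
the design.

Section~2 sets up the model and the weights. Section~3 states the theorem and the
one lemma behind it, and Section~4 compares the argument with the original one.
Complete proofs are in the Appendix.

\section{Local polynomial regression}

The data are
\[
Y_i(x_j)=m(x_j)+\varepsilon_i(x_j),\qquad 1\le i\le n,\quad 1\le j\le N,
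\]
with $\varepsilon_1,\dots,\varepsilon_n$ independent copies of a centered process
whose covariance function is $\rho$. A positive continuous density $f$ on $[0,1]$
determines the grid through
\begin{equation}\label{design}
\int_0^{x_j}f(t)\,dt=\frac{j-1}{N-1}.
\end{equation}
Fix $x\in(0,1)$ and integers $0\le\nu\le p$. Given a kernel $K$ and a bandwidth
$h>0$, put
\[
\bar Y_j=\frac1n\sum_{i=1}^nY_i(x_j),\qquad
u_j=\frac{x_j-x}{h},\qquad
\kappa_j=\frac{K(u_j)}{(N-1)hf(x)} .
\]
Let $\bU(u)=(1,u,\dots,u^p)^\top$ and let $\be_0,\dots,\be_p$ be the coordinate
vectors of $\mathbb R^{p+1}$. The local polynomial estimator of $m^{(\nu)}(x)$ is
$\hat m_\nu(x)=\nu!\,h^{-\nu}\be_\nu^\top\hat{\mathbf b}$, where $\hat{\mathbf b}$
minimizes $\sum_j\kappa_j\{\bar Y_j-\bU(u_j)^\top\mathbf b\}^2$. The normalization
of the $\kappa_j$ has no effect on the minimizer. When
$\bS_N=\sum_j\kappa_j\bU(u_j)\bU(u_j)^\top$ is invertible, the normal equations give
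\begin{equation}\label{weights}
\hat m_\nu(x)=\frac{\nu!}{h^\nu}\sum_j w_j\bar Y_j,
\qquad w_j=\kappa_j\,\be_\nu^\top\bS_N^{-1}\bU(u_j).
\end{equation}

\section{Asymptotic study}

\subsection{Bias and variance expansions}

Limits are taken as $n,N\to\infty$. The hypotheses are those of \cite{bd11}.

\begin{enumerate}
\item[(A1)] $K$ is an even, Lipschitz probability density supported on $[-1,1]$.
\item[(A2)] $h\to0$, $Nh^2\to\infty$ and $nh^{2\nu}\to\infty$.
\item[(A3)] $m\in C^{p+2}[0,1]$.
\item[(A4)] $f\in C^1[0,1]$.
\item[(A5)] $\rho$ is continuous on $[0,1]^2$ and $C^1$ off the diagonal, and its
first partial derivatives have limits at the diagonal from either side. We write
$\rho^{(0,1)}(x,x^-)$ and $\rho^{(0,1)}(x,x^+)$ for the limits of
$\rho^{(0,1)}(s,t)=\partial_t\rho(s,t)$ as $(s,t)\to(x,x)$ with $t<s$ and with
$t>s$, respectively.
\end{enumerate}

Set $\alpha(x)=\rho^{(0,1)}(x,x^-)-\rho^{(0,1)}(x,x^+)$ and
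$\mu_k=\int u^kK(u)\,du$. With indices $k,l$ running from $0$ to $p$, define the
vectors $\bc=(\mu_{p+1+k})$, $\tilde\bc=(\mu_{p+2+k})$ and the matrices
\begin{gather*}
\bS=(\mu_{k+l}),\qquad\tilde\bS=(\mu_{k+l+1}),\qquad\bS^*=(\mu_k\mu_l),\\
\bA=\Big(\frac12\iint|u-v|\,u^kv^lK(u)K(v)\,du\,dv\Big).
\end{gather*}
The matrix $\bS$ is invertible, because
$\mathbf b^\top\bS\mathbf b=\int(\mathbf b^\top\bU)^2K>0$ for $\mathbf b\ne0$.

\begin{thm}[Benhenni and Degras]\label{main}
Under (A1)--(A5),
\begin{align*}
\mathrm{Bias}(\hat m_\nu(x))
&=\frac{\nu!\,m^{(p+1)}(x)}{(p+1)!}\,(\be_\nu^\top\bS^{-1}\bc)\,h^{p+1-\nu}\\
&\quad+\frac{\nu!\,m^{(p+1)}(x)}{(p+1)!}\,\frac{f'(x)}{f(x)}\,
 \be_\nu^\top\bS^{-1}(\tilde\bc-\tilde\bS\bS^{-1}\bc)\,h^{p+2-\nu}\\
&\quad+\frac{\nu!\,m^{(p+2)}(x)}{(p+2)!}\,(\be_\nu^\top\bS^{-1}\tilde\bc)\,h^{p+2-\nu}
 +o(h^{p+2-\nu}),\\[2mm]
\mathrm{Var}(\hat m_\nu(x))
&=\frac{(\nu!)^2\rho(x,x)}{nh^{2\nu}}\,\be_\nu^\top\bS^{-1}\bS^*\bS^{-1}\be_\nu\\
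&\quad-\frac{(\nu!)^2\alpha(x)}{nh^{2\nu-1}}\,\be_\nu^\top\bS^{-1}\bA\bS^{-1}\be_\nu
 +o\Big(\frac1{nh^{2\nu-1}}\Big).
\end{align*}
\end{thm}

\begin{rem}
The proof shows that $\be_\nu^\top\bS^{-1}\bS^*\bS^{-1}\be_\nu$ is the Kronecker
symbol $\delta_{0\nu}$. The first variance term, observed in \cite{bd11} to vanish
for odd $\nu$, therefore vanishes for every $\nu\ge1$.
\end{rem}

\begin{rem}
The limits in (A5) are taken within the two triangles on either side of the
diagonal, which is how the hypothesis is used in the proof of
\cite[Lemma~6]{bd11}. Limits along the line $s=x$ alone would not suffice for the
theorem. To see this, take $\rho(s,t)=r(s-x,t-x)$ with $r(0,0)=0$ and
\[
r(u,v)=\frac{u^2v^2}{(|u|+|v|)^3}
=\frac12\int_0^\infty\big(u^2e^{-z|u|}\big)\big(v^2e^{-z|v|}\big)\,z^2\,dz .
\]
This is a continuous covariance, it is $C^1$ except at $(x,x)$, and it vanishes on
the line $s=x$. For $p=\nu=0$ the formula would thus give a variance $o(h/n)$. But
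$r$ is homogeneous of degree one, so by \eqref{exactvar} and \eqref{weak} below the
variance is asymptotic to $(h/n)\iint r(u,v)K(u)K(v)\,du\,dv$, and this integral is
positive.
\end{rem}

\subsection{Moments of the weights}

Write $M_k=\sum_jw_ju_j^k$, and let $K_\nu(u)=\be_\nu^\top\bS^{-1}\bU(u)K(u)$ be
the equivalent kernel of \cite{fg96,rw94}. The following facts are all that we need
to know about the estimator. The first two are classical \cite{fg96,t09}; all three
are proved in the Appendix.

\begin{lem}\label{moments}
Let (A1) hold, with $h\to0$ and $Nh\to\infty$. Then $\bS_N$ is eventually
invertible, and
\begin{enumerate}
\item[(i)] $M_k=\delta_{k\nu}$ for $0\le k\le p$;
\item[(ii)] $\sum_j|w_j|=O(1)$, and $M_k\to\int u^kK_\nu(u)\,du$ for every $k\ge0$;
\item[(iii)] if also (A4) holds and $Nh^2\to\infty$, then
\[
M_{p+1}=\be_\nu^\top\bS^{-1}\bc
+h\,\frac{f'(x)}{f(x)}\,\be_\nu^\top\bS^{-1}(\tilde\bc-\tilde\bS\bS^{-1}\bc)+o(h).
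\]
\end{enumerate}
\end{lem}

\begin{rem}\label{weaker}
Part (iii) is used only for the bias. The variance expansion therefore holds under
(A1), (A5), $h\to0$ and $Nh\to\infty$, for any positive continuous $f$. The
condition $nh^{2\nu}\to\infty$ is not needed for either expansion.
\end{rem}

\section{Discussion}

In \cite{bd11} the variance is written as a product of three matrices, and each
factor is expanded with error $o(h)$. The outer factors require a perturbation
formula for the inverse, which is also used for the bias. The middle one requires
the approximation of a double Riemann sum to that accuracy and an expansion of
$\rho(s,t)f(s)f(t)$. Multiplying out produces several terms in $f'(x)/f(x)$. These
are then shown to vanish by tracking the zero entries of $\bS^{-1}$, $\tilde\bS$,
$\bS^*$ and their products.

None of these steps occurs below. The terms in $f'(x)/f(x)$ arise from
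approximating $\rho(x,x)(\sum_jw_j)^2$, a quantity that equals
$\rho(x,x)\delta_{0\nu}$ on any grid where the fit is defined. Evaluating it exactly
shortens the proof, explains why the variance formula is free of $f$, and gives the
weaker conditions of Remark~\ref{weaker}. The symmetry of $K$ is used once, to get
$\mu_1=0$ when $p=0$.

The individual tools are not new. The expansion \eqref{kink} of the covariance
appears in \cite{bd11}, where it serves to prove $\alpha(x)\ge0$; we derive it from
one application of the mean value theorem. The bound \eqref{riemann} is the
standard Koksma-type estimate for functions of bounded variation. Centering at the
limiting fit is a familiar device in least squares theory, and orthogonal
polynomials have been used to describe local regression weights in, for instance,
\cite{sr18}. Our contribution is to combine these tools so that the matrix
expansions become unnecessary.

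\section*{Appendix: Proofs}

We may assume $h<\min(x,1-x)$. Since $w_j=0$ when $|u_j|>1$, sums against the
weights involve only points $u_j\in[-1,1]$. By Lemma~\ref{moments}(ii), a remainder
that is uniform on $[-1,1]$, or on $[-1,1]^2$, keeps its order when summed against
$w_j$, or against $w_iw_j$.

\subsection*{Proof of Theorem \ref{main}: bias term}

Let $\beta_k=m^{(k)}(x)/k!$. By (A3),
$m(x+hu)=\sum_{k=0}^{p+2}\beta_kh^ku^k+o(h^{p+2})$ uniformly for $|u|\le1$. Hence
\eqref{weights} and Lemma~\ref{moments}(i) give
\[
\mathbb E\,\hat m_\nu(x)=m^{(\nu)}(x)
+\nu!\,h^{p+1-\nu}\big\{\beta_{p+1}M_{p+1}+h\beta_{p+2}M_{p+2}+o(h)\big\}.
\]
Substituting $M_{p+1}$ from part (iii) and
$M_{p+2}=\be_\nu^\top\bS^{-1}\tilde\bc+o(1)$ from part (ii) yields the stated
formula. \qed

\subsection*{Proof of Theorem \ref{main}: variance term}

By \eqref{weights} and the independence of the curves,
\begin{equation}\label{exactvar}
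\mathrm{Var}(\hat m_\nu(x))=\frac{(\nu!)^2}{nh^{2\nu}}\,V,
\qquad V=\sum_{i,j}w_iw_j\,\rho(x+hu_i,x+hu_j).
\end{equation}
Abbreviate $\rho_\pm=\rho^{(0,1)}(x,x^\pm)$ and let $-1\le u<v\le1$. The segment
from $(x,x)$ to $(x+hu,x+hv)$ meets the diagonal only at its starting point. By the
mean value theorem and the symmetry of $\rho$, there are $s<t$ in $[x-h,x+h]$ with
\[
\rho(x+hu,x+hv)-\rho(x,x)=hu\,\rho^{(0,1)}(t,s)+hv\,\rho^{(0,1)}(s,t).
\]
By (A5) the right side is $h(u\rho_-+v\rho_+)+o(h)$, uniformly in $u<v$. In other
words,
\begin{equation}\label{kink}
\begin{split}
\rho(x+hu,x+hv)&=\rho(x,x)+\frac h2(\rho_-+\rho_+)(u+v)\\
&\quad-\frac h2\,\alpha(x)\,|u-v|+o(h).
\end{split}
\end{equation}
By symmetry and continuity, \eqref{kink} holds uniformly on all of $[-1,1]^2$.
Summing it against $w_iw_j$, we obtain
\begin{equation}\label{three}
\begin{split}
V&=\rho(x,x)M_0^2+h(\rho_-+\rho_+)M_0M_1\\
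&\quad-\frac h2\,\alpha(x)\sum_{i,j}w_iw_j|u_i-u_j|+o(h).
\end{split}
\end{equation}

In the first term, $M_0^2=\delta_{0\nu}$. This equals
$\be_\nu^\top\bS^{-1}\bS^*\bS^{-1}\be_\nu$, because
$\bS^*=(\bS\be_0)(\bS\be_0)^\top$.

The second term is $o(h)$. Indeed, $M_0M_1=\delta_{0\nu}\delta_{1\nu}=0$ if
$p\ge1$, and $M_0M_1\to\mu_1=0$ if $p=0$.

For the third term, note that every continuous $G$ on $[-1,1]^2$ satisfies
\begin{equation}\label{weak}
\sum_{i,j}w_iw_jG(u_i,u_j)\longrightarrow\iint G(u,v)K_\nu(u)K_\nu(v)\,du\,dv .
\end{equation}
For $G=u^kv^l$ the left side is $M_kM_l$, so this follows from
Lemma~\ref{moments}(ii). It extends to continuous $G$ by the Weierstrass
approximation theorem, since $\sum_j|w_j|=O(1)$. For $G=\frac12|u-v|$ the limit is
$\be_\nu^\top\bS^{-1}\bA\bS^{-1}\be_\nu$, by the definitions of $K_\nu$ and $\bA$.
The variance formula now follows from \eqref{exactvar} and \eqref{three}. \qed

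\subsection*{Proof of Lemma \ref{moments}}

Let $q$ be a fixed polynomial and $\psi(t)=(qK)((t-x)/h)$. By (A1), the total
variation of $\psi$ is bounded independently of $h$, and $\psi(x_N)=\psi(1)=0$. By
\eqref{design}, each cell $[x_j,x_{j+1}]$ has mass $1/(N-1)$ under $f$. The
oscillations of $\psi$ over the cells add up to at most its total variation, so
\begin{equation}\label{riemann}
\Big|\frac1{N-1}\sum_{j=1}^N\psi(x_j)-\int_0^1\psi f\Big|
\le\frac1{N-1}\sum_{j=1}^{N-1}\operatorname*{osc}_{[x_j,x_{j+1}]}\psi
=O\Big(\frac1N\Big).
\end{equation}
Dividing by $hf(x)$ and substituting $t=x+hu$ gives
\begin{equation}\label{quad}
\sum_j\kappa_jq(u_j)=\int q(u)K(u)\,\frac{f(x+hu)}{f(x)}\,du+O\Big(\frac1{Nh}\Big),
\end{equation}
which tends to $\int qK$. In particular $\bS_N\to\bS$. Thus $\bS_N$ is eventually
invertible and $\bS_N^{-1}\to\bS^{-1}$.

(i) We have
$(M_0,\dots,M_p)=\sum_jw_j\bU(u_j)^\top=\be_\nu^\top\bS_N^{-1}\bS_N=\be_\nu^\top$.

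(ii) The bound follows from $|w_j|\le\sqrt{p+1}\,\|\bS_N^{-1}\|\,\kappa_j$ and
$\sum_j\kappa_j\to1$. Moreover,
\[
M_k=\be_\nu^\top\bS_N^{-1}\sum_j\kappa_ju_j^k\,\bU(u_j)
\longrightarrow\be_\nu^\top\bS^{-1}\int u^k\,\bU K=\int u^kK_\nu .
\]

(iii) Let $P(u)=u^{p+1}-\bU(u)^\top\bS^{-1}\bc$. From the definitions,
\[
\int P\,\bU K=\bc-\bS\bS^{-1}\bc=0,
\qquad\int uP\,\bU K=\tilde\bc-\tilde\bS\bS^{-1}\bc .
\]
Under the additional hypotheses, $1/(Nh)=o(h)$ and
$f(x+hu)=f(x)+huf'(x)+o(h)$ uniformly for $|u|\le1$. Using (i), and then
\eqref{quad} for each entry of $P\bU$, we get
\begin{align*}
M_{p+1}-\be_\nu^\top\bS^{-1}\bc
&=\sum_jw_jP(u_j)=\be_\nu^\top\bS_N^{-1}\sum_j\kappa_jP(u_j)\bU(u_j)\\
&=h\,\be_\nu^\top\bS_N^{-1}
\Big\{\frac{f'(x)}{f(x)}(\tilde\bc-\tilde\bS\bS^{-1}\bc)+o(1)\Big\}.
\end{align*}
Since $\bS_N^{-1}\to\bS^{-1}$, this proves (iii). \qed

\end{document}
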